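\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{On Saturation Orders of Single Hidden Layer Networks with H\"older Continuous Sigmoid Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single hidden layer networks with $n$ neurons and a bounded sigmoid activation function approximate smooth univariate functions with error $O(1/n)$, even if all neurons share one inner weight (uniform scaling). We determine how far this order improves for H\"older continuous sigmoid functions. Let the sigmoid function have H\"older exponent $s\in(0,1)$, finite $v$-variation with $1\le v\le 1/s$, and bounded variation outside a compact interval. For uniform scaling, with no bound on the size of any weight, the supremum of the sup-norm orders that these assumptions guarantee for $C^\infty$ functions is exactly $1+s\max\{0,1-v/2\}$. This is $1+s/2$ for monotone sigmoid functions, and $\max\{1,s+1/2\}$ if the $v$-variation is not restricted. The lower bounds hold for every non-constant $C^2$ function. They are proved with a finite filter that turns a network into almost a step function. For independent inner weights, we show that every real number $\alpha>1$ is the exact saturation order of a continuous monotone sigmoid function that is locally constant outside a null set.
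\end{abstract}

\section{Introduction}

Networks with one input, one hidden layer of $n$ neurons and activation function $\sigma$ realize the functions on $[0,1]$ that belong to
\[
\Phi_{n,\sigma}:=\Big\{\sum_{k=1}^n a_k\sigma(b_kx+c_k): a_k,b_k,c_k\in\R\Big\}.
\]
Following Goebbels \cite[Section 4]{Go}, we speak of \emph{uniform scaling} if all neurons have the same inner weight:
\[
\tilde\Phi_{n,\sigma}:=\Big\{\sum_{k=1}^n a_k\sigma(Bx+c_k): a_k,B,c_k\in\R\Big\}.
\]
The weight $B$ may depend on $n$ and on the function to be approximated. A function $\sigma$ is \emph{sigmoid} if it is measurable and has the limits $0$ at $-\infty$ and $1$ at $+\infty$.

We write $E(V,f)$ for the distance from $f$ to a set $V$ in the sup-norm $\|\cdot\|$ on $[0,1]$, and $E(V,f)_2$ for the distance in $L^2[0,1]$. Thus $E(V,f)_2\le E(V,f)$. The $r$th uniform modulus of smoothness is denoted by $\omega_r(f,\delta)$. Positive constants $c,C$ may change from line to line and never depend on $n$.

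Chen Debao \cite{Ch} proved for all bounded sigmoid functions $\sigma$ and all $f\in C[0,1]$ that
\begin{equation}\label{debao}
E(\Phi_{n,\sigma},f)\le E(\tilde\Phi_{n,\sigma},f)\le C_\sigma\,\omega_1\Big(f,\frac1n\Big).
\end{equation}
Uniform scaling suffices because the proof replaces each jump of a step function by a multiple of $\sigma(B(x-t_k))$ with one large $B$. Goebbels \cite{Go} takes (\ref{debao}) as the prototype for his study of sharpness. He explains the first order modulus by the fact that the discontinuous Heaviside function is admissible. He also shows that the piecewise linear cut function allows an estimate with $\omega_2$ and is saturated at $n^{-2}$, and that activation functions which are infinitely differentiable and non-polynomial on an interval allow every $\omega_r$.

This leaves open what happens between the Heaviside and the cut function. How much of (\ref{debao}) is due to the jump, and which order does a given amount of continuity guarantee?

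We write $\sigma\in\Lip s$ if $|\sigma(x)-\sigma(y)|\le C|x-y|^s$ on $\R$. A function $\sigma$ has finite \emph{$v$-variation} if the sums $\sum_k|\sigma(x_k)-\sigma(x_{k-1})|^v$ are bounded over all finite increasing sequences $(x_k)$. For
\[
0<s<1,\qquad 1\le v\le 1/s,
\]
let $\mathcal S(s,v)$ be the class of sigmoid functions in $\Lip s$ that have finite $v$-variation and are of bounded variation outside some compact interval. All monotone sigmoid functions in $\Lip s$ belong to $\mathcal S(s,1)$. For $v=1/s$, finite $v$-variation follows from the other conditions. Let
\begin{equation}\label{gamma}
\gamma=\gamma(s,v):=s\max\Big\{0,\,1-\frac v2\Big\}.
\end{equation}

Our main result is that $1+\gamma$ is the critical order for uniform scaling. For each $\varepsilon>0$, every $\sigma\in\mathcal S(s,v)$ satisfies
\[
E(\tilde\Phi_{n,\sigma},f)=O(n^{-1-\gamma+\varepsilon})\quad\text{for all }f\in C^\infty[0,1]
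\]
(Theorem \ref{direct}), whereas some $\sigma\in\mathcal S(s,v)$, depending on $\varepsilon$, satisfies
\[
E(\tilde\Phi_{n,\sigma},f)\ge c_f\,n^{-1-\gamma-\varepsilon}\quad\text{for all non-constant }f\in C^2[0,1]
\]
(Corollary \ref{sharp}). For $s<1/2$, a sigmoid function in $\Lip s$ can be as poor as the Heaviside function under uniform scaling, up to a factor $\ln^2n$ (Corollary \ref{heavi}).

For the larger sets $\Phi_{n,\sigma}$ we do not determine the critical order of $\mathcal S(s,v)$. We show instead that every real $\alpha>1$ is a saturation order (Theorem \ref{free}): there is a continuous monotone sigmoid function, locally constant outside a null set, for which $E(\Phi_{n,\sigma},f)$ has the exact order $n^{-\alpha}$ for all non-constant $f\in C^\infty[0,1]$.

Earlier lower bounds are of a different kind. Maiorov and Meir \cite{MM}, Goebbels \cite{Go,Go2} and Almira et al.\ \cite{Al} construct functions $f$ that are hard to approximate. The saturation results in \cite{Go} use that $\sigma$ consists of finitely many polynomial pieces. Those of Costarelli and Vinti \cite{CV} concern a particular family of operators and not best approximation. The recent sharp Sobolev rates in \cite{FW,LMX} are for smooth activation functions. Upper bounds for rough activation functions, including those of bounded variation, were given by Siegel and Xu \cite{SX}. We know of no earlier lower bound that matches an upper bound in terms of the H\"older exponent of $\sigma$. Such a bound cannot hold for every $\sigma$ of a class, since there are smooth sigmoid functions for which a fixed number of neurons gives a dense set, even with fixed inner weights \cite{MP,GI}.

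The upper bound in Section 2 applies the known method of stratified sampling, cf.\ \cite{Ma,SX}. The main work is in Section 3. As in the Fourier method for irregularities of distribution \cite{BC}, we exploit a lower bound for a Fourier transform. The difficulty is that a network is controlled on $[0,1]$ only and may have arbitrarily large coefficients, so that an approximate deconvolution is of no use. We construct an exact one of finite length. Section 4 contains the counterexamples.

\section{Estimates beyond first order}

\begin{theorem}[Direct Estimate]\label{direct}
Let $\sigma\in\mathcal S(s,v)$, let $r\ge2$ be an integer, and let $f\in C^{r+1}[0,1]$. Then, with $\gamma$ from (\ref{gamma}),
\[
E(\tilde\Phi_{n,\sigma},f)=O\big(n^{-1-\gamma+1/r}\big).
\]
\end{theorem}

\begin{proof}
For $v\ge2$ this follows from (\ref{debao}). Let $v<2$, so that $2\gamma=s(2-v)<1$. Let $n\ge2$ and $1\le B\le n$. The constants below do not depend on $B$.

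We first approximate $f$ by an integral of neurons. Write $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ is a continuous sigmoid function of bounded variation and $\sigma_2$ is continuous with compact support. The Fourier transform of the distribution $\sigma'$ is
\[
m(\xi)=\int e^{-\ii\xi t}\,d\sigma_1(t)+\ii\xi\int e^{-\ii\xi t}\sigma_2(t)\,dt .
\]
It is continuous, $m(0)=1$, and $|m(\xi)|\le C(1+|\xi|)$.

Take a real $\chi\in C^\infty(\R)$ that is supported in $[-1,2]$ and equals $1$ on $[0,1]$. Let $C_\chi$ be the norm of multiplication by $\chi$ on the S\nobreak obolev space $H^r(\R)$. Choose $\eta>0$ such that $|1-m(\xi)|\le1/(2C_\chi)$ for $|\xi|\le\eta$. Let $U$ and $V$ be the Fourier multiplier operators whose symbols are $1-m(\xi/B)$ restricted to $|\xi|\le\eta B$ and to $|\xi|>\eta B$, respectively. Both preserve real functions, and $\chi U$ has norm at most $1/2$ on $H^r(\R)$.

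Extend $f'$ to a function $\phi\in C^r(\R)$ with support in $[-1,2]$. The equation $\rho=\phi+\chi U\rho$ has a real solution with $\|\rho\|_{H^r}\le2\|\phi\|_{H^r}$. This solution is supported in $[-1,2]$, and $|\rho|+|\rho'|\le C$ because $r\ge2$. Let
\[
G(x):=\int\rho(t)\,\sigma(B(x-t))\,dt .
\]
Then $G'=\rho-U\rho-V\rho$, whereas $f'=\rho-U\rho$ on $[0,1]$. With $a_0:=f(0)-G(0)$ we obtain
\begin{equation}\label{int}
\|f-a_0-G\|\le\|V\rho\|_{L^2(\R)}\le C\sup_{|\xi|>\eta B}\frac{1+|\xi|/B}{|\xi|^r}\le CB^{-r}.
\end{equation}

Next we discretize $G$. Divide $[-1,2]$ into $n$ equal intervals $I_k$, and choose points $t_k\in I_k$ independently and uniformly at random. The function
\[
g(x):=\frac3n\sum_{k=1}^n\rho(t_k)\,\sigma(B(x-t_k))
\]
has expectation $G(x)$. Fix $x$, and let $o_k$ be the oscillation of $\sigma$ on $B(x-I_k)$. These intervals do not overlap, so $\sum_ko_k^v\le C$. Also $o_k\le C(B/n)^s$, and hence $\sum_ko_k^2\le C(B/n)^{2\gamma}$.

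The $k$th term of $g(x)$ ranges over an interval of length at most $Cn^{-1}(o_k+1/n)$. Since $1/n\le(B/n)^{2\gamma}$, the squares of these lengths add up to at most $\Sigma^2$, where $\Sigma:=Cn^{-1}(B/n)^\gamma$. By Hoeffding's inequality, $|g(x)-G(x)|>t\Sigma$ has probability at most $2e^{-2t^2}$.

We apply this with $t=C\sqrt{\ln n}$ at $\lceil n^{3/s}\rceil+1$ equidistant points of $[0,1]$. Between neighbouring points, $g$ and $G$ vary by at most $C(Bn^{-3/s})^s\le Cn^{-2}$. Thus some choice of the $t_k$ gives
\begin{equation}\label{samp}
\|G-g\|\le C\sqrt{\ln n}\;B^\gamma n^{-1-\gamma}.
\end{equation}
The constant $a_0$ is the uniform limit of $a_0\sigma(Bx+c)$ as $c\to\infty$. Therefore $E(\tilde\Phi_{n+1,\sigma},f)$ is at most the sum of the bounds in (\ref{int}) and (\ref{samp}). The choice $B=n^{2/r}$ proves the theorem, again because $2\gamma<1$.
\end{proof}

\section{A Lower Bound for Refinable Sigmoid Functions}

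Our counterexamples are solutions of functional equations of the type studied by de Rham \cite{dR}. Let $M\ge2$ be an integer. We call a real polynomial
\[
P(z)=\sum_{k=0}^{M-1}p_kz^k\quad\text{with}\quad P(1)=1,\quad\max_k|p_k|<1
\]
a \emph{mask of base $M$}.

\begin{lemma}\label{derham}
For each mask $P$ of base $M$, there is exactly one continuous function $\sigma_P$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies
\begin{equation}\label{refine}
\sigma_P(x)=\sum_{k=0}^{M-1}p_k\,\sigma_P(Mx-k),\qquad x\in\R .
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(a)] If all $|p_k|\le M^{-s}$, then $\sigma_P\in\Lip s$.
\item[(b)] If all $p_k\ge0$, then $\sigma_P$ is non-decreasing.
\item[(c)] If $2\le N\le M$, $p_k=0$ for $k\ge N$, and all $|p_k|\le N^{-1/v}$, then $\sigma_P$ has finite $v$-variation.
\end{enumerate}
\end{lemma}

\begin{proof}
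On $[k/M,(k+1)/M]$, the right side of (\ref{refine}) equals $p_0+\dots+p_{k-1}+p_k\sigma_P(Mx-k)$. It therefore defines a contraction on the continuous functions with the prescribed values outside $(0,1)$. This gives existence and uniqueness. In case (b), the contraction preserves monotonicity.

On the $M$-adic interval of length $M^{-j}$ with digits $k_1,\dots,k_j$, the oscillation of $\sigma_P$ is at most $C|p_{k_1}\cdots p_{k_j}|$. This implies (a).

For (c), call such an interval active if all its digits are less than $N$. The oscillation of $\sigma_P$ is at most $CN^{-j/v}$ on active intervals and zero on the others. Let $\tau$ be the non-decreasing solution of (\ref{refine}) for the mask $N^{-1}(1+\dots+z^{N-1})$ of base $M$. It increases by $N^{-j}$ over each active interval. If $x<y$ and $\tau(y)-\tau(x)<N^{-j}$, then $[x,y]$ contains no active interval of length $M^{-j}$, and so it meets the interior of at most two. Hence $|\sigma_P(y)-\sigma_P(x)|\le CN^{-j/v}$. It follows that $|\sigma_P(y)-\sigma_P(x)|^v\le C(\tau(y)-\tau(x))$ for all $x<y$, which proves (c).
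\end{proof}

\begin{theorem}[Saturation due to the Minimum Modulus of the Mask]\label{lower}
Let $P$ be a mask of base $M$, let $0\le\kappa\le1$, and assume that
\begin{equation}\label{flat}
|P(z)|\ge M^{-\kappa}\qquad\text{for all }|z|=1 .
\end{equation}
Then for each non-constant $f\in C^2[0,1]$, there is a constant $c>0$ such that
\[
E(\tilde\Phi_{n,\sigma_P},f)_2\ge\frac{c}{(n\ln^2n)^{1+\kappa}}\qquad\text{for all }n\ge2 .
\]
\end{theorem}

Let $(T_hu)(x):=u(x-h)$. For $w>0$ and $h_j:=wM^{-j}$, iteration of (\ref{refine}) gives
\begin{equation}\label{iter}
\sigma_P(\cdot/w)=P(T_{h_1})\cdots P(T_{h_J})\,\sigma_P(\cdot/h_J).
\end{equation}
Thus a neuron of width $w$ consists of up to $M^J$ narrow steps. The product in (\ref{iter}) has no inverse that is a finite sum of translations. The next lemma shows that such a sum can nevertheless reduce the number of steps to $O(J)$. The idea is to raise the zeros of $P$ to high powers, as in Graeffe's method for computing roots. This moves all $J$ factors to one common lattice.

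\begin{lemma}[Finite Filter]\label{filter}
Assume (\ref{flat}) with $0\le\kappa\le1$. For each $w>0$ and each integer $J\ge0$, there is a finite real linear combination $\Lambda$ of translations $T_y$, $0\le y\le Jw$, that preserves constants and has the following properties, in which $C$ depends only on $P$ and $M$.
\begin{enumerate}
\item[(a)] $\Lambda\sigma_P(\cdot/w)$ is a linear combination of at most $(M-1)J+1$ translates of $\sigma_P(\cdot/h_J)$.
\item[(b)] $\|\Lambda u\|_{L^2(\R)}\le CM^{\kappa J}\|u\|_{L^2(\R)}$ for $u\in L^2(\R)$.
\item[(c)] $\|\Lambda u-u\|_{L^2(\R)}\le CJw\|u'\|_{L^2(\R)}$ for $u\in H^1(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $J=0$ take the identity. Let $J\ge1$, and let $z_1,\dots,z_d$ be the zeros of $P$, counted with multiplicity. Here $d\le M-1$. By (\ref{flat}), there is $q\in(0,1)$ such that each zero satisfies $|z_l|\le q$ or $|z_l|\ge1/q$. For $m\in\N$ let
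\[
P_m(z):=\prod_{l=1}^d\frac{z-z_l^m}{1-z_l^m},\qquad R_m(z):=\frac{P_m(z^m)}{P(z)} .
\]
Since $z-z_l$ divides $z^m-z_l^m$, the function $R_m$ is a polynomial of degree $d(m-1)$. Both $P_m$ and $R_m$ are real and have the value $1$ at $z=1$. With $m_j:=M^{j-1}$ we define
\[
\Lambda:=\prod_{j=1}^JR_{m_j}(T_{h_j}).
\]
This operator preserves constants. Since $m_jh_j=h_1$, each factor uses translations by at most $dh_1\le w$. For the same reason, (\ref{iter}) yields
\[
\Lambda\sigma_P(\cdot/w)=\Big[\prod_{j=1}^JP_{m_j}(T_{h_1})\Big]\sigma_P(\cdot/h_J).
\]
The bracket is a polynomial of degree $dJ$ in the single translation $T_{h_1}$. This proves (a).

The Fourier symbol of $\Lambda$ is
\[
\Psi(\xi)=\prod_{j=1}^JP_{m_j}(e^{-\ii h_1\xi})\cdot\prod_{j=1}^J\frac1{P(e^{-\ii h_j\xi})}.
\]
On the unit circle, $|P_m|\le\big((1+q^m)/(1-q^m)\big)^d$. The first product is therefore bounded independently of $J$. The second is at most $M^{\kappa J}$ in modulus, and Plancherel's theorem gives (b).

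For (c), it suffices to prove
\begin{equation}\label{symbol}
|\Psi(\xi)-1|\le CJw|\xi| .
\end{equation}
The factors of $P_m$ are $1+(z-1)/(1-z_l^m)$, where $|1-z_l^m|\ge1-q$. Hence, uniformly in $m$,
\begin{equation}\label{near}
|P_m(e^{\ii\theta})-1|\le C|\theta|,\qquad|1/P(e^{\ii\theta})-1|\le C|\theta| .
\end{equation}
If $Jw|\xi|\le1$, then $|\Psi(\xi)-1|\le(1+Cw|\xi|)^{2J}-1$, which gives (\ref{symbol}).

Let $Jw|\xi|>1$. At most $\log_M(1+w|\xi|)$ indices $j$ satisfy $h_j|\xi|\ge1$, and for these we use (\ref{flat}). The sum of $h_j|\xi|$ over the remaining indices is at most $2$, and for these we use (\ref{near}). Together,
\[
|\Psi(\xi)|\le C(1+w|\xi|)^\kappa\le CJw|\xi| ,
\]
and (\ref{symbol}) follows in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The errors do not increase with $n$, so it suffices to consider large $n$. Let $g\in\tilde\Phi_{n,\sigma_P}$ have inner weight $B$. We may assume $B\ge0$, because the substitution $x\mapsto1-x$ reduces the other case to the same statement for $f(1-x)$.

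Extend $f$ to a compactly supported function in $C^2(\R)$. Fix an interval $I=[a,b]\subset(0,1)$ of positive length on which $|f'|\ge c_0>0$. Let $\eta\in(0,1)$ be a small number that depends only on $f$, $P$ and $M$, and set
\[
w_0:=\frac{\eta}{\ln n},\qquad\delta:=\frac{\eta^2}{n\ln^2n}.
\]

First we claim that on $[0,1]$,
\begin{equation}\label{narrow}
g(x)=a_0+\sum_{k=1}^{n_1}a_k\,\sigma_P\Big(\frac{x-t_k}{w}\Big)\quad\text{with}\quad 0<w\le w_0,\quad n_1\le\frac{3Mn}{w_0},
\end{equation}
for suitable real $a_k$ and $t_k$. This is clear if $B=0$ or $1/B\le w_0$. Otherwise, we apply (\ref{refine}) repeatedly to all neurons until the common width $w$ lies in $(w_0/M,w_0]$. The terms that arise from one neuron vary only on non-overlapping intervals of length $w$. At most $1/w+2\le3M/w_0$ of these intervals meet $[0,1]$, and the other terms are constant there. This proves (\ref{narrow}), which we use to define $g$ on $\R$.

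Let $J\ge0$ be minimal with $h_J=wM^{-J}\le\delta$. Then $M^J\le M/\delta$. For large $n$, this gives $J\le2\ln n$ and $Jw\le2\eta$. Let $\Lambda$ be the operator of Lemma \ref{filter}. It commutes with translations. By part (a), the function $\Lambda g$ is therefore locally constant outside a union of at most
\[
n_2:=n_1\big((M-1)J+1\big)\le\frac{6M^2n\ln^2n}{\eta}=\frac{6M^2\eta}{\delta}
\]
closed intervals of length at most $\delta$. This is exact, whatever the size of the coefficients $a_k$.

Let $X$ be the set of all $x\in[a,b-\delta]$ for which $[x,x+\delta]$ meets none of these intervals. For small $\eta$ and large $n$, its measure satisfies
\[
|X|\ge|I|-\delta-2\delta n_2\ge|I|/2 .
\]
Write $\Delta_\delta u(x):=u(x+\delta)-u(x)$. On $X$ we have $\Delta_\delta\Lambda g=0$, and hence
\[
\Delta_\delta\Lambda(f-g)=\Delta_\delta f+\Delta_\delta(\Lambda f-f).
\]
The first term on the right has modulus at least $c_0\delta$ on $X$. For the second, part (c) with $u=f'$ gives
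\[
\|\Delta_\delta(\Lambda f-f)\|_{L^2(\R)}\le\delta\|\Lambda f'-f'\|_{L^2(\R)}\le C\eta\delta\|f''\|_{L^2(\R)},
\]
where $C$ does not depend on $\eta$. For sufficiently small $\eta$, we conclude that
\begin{equation}\label{step}
2\|\Lambda(f-g)\|_{L^2(I)}\ge\|\Delta_\delta\Lambda(f-g)\|_{L^2(X)}\ge\frac{c_0}{2}\sqrt{|I|}\;\delta .
\end{equation}

Finally, we also require $2\eta\le a$. Then the values of $\Lambda(f-g)$ on $I$ depend only on the values of $f-g$ on $[0,1]$. Part (b), applied to the function that equals $f-g$ on $[0,1]$ and zero elsewhere, yields
\[
\|\Lambda(f-g)\|_{L^2(I)}\le C(M/\delta)^\kappa\|f-g\|_{L^2[0,1]} .
\]
Together with (\ref{step}), this gives $\|f-g\|_{L^2[0,1]}\ge c\,\delta^{1+\kappa}$ with $c$ independent of $g$ and $n$.
\end{proof}

\section{Sharpness}

We first show that the exponent $1+\gamma$ in Theorem \ref{direct} cannot be increased.

\begin{corollary}[Uniform Scaling]\label{sharp}
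Let $0<s<1$, $1\le v\le1/s$ and $\varepsilon>0$. There is a function $\sigma\in\mathcal S(s,v)$, non-decreasing if $v=1$, such that each non-constant $f\in C^2[0,1]$ satisfies
\[
E(\tilde\Phi_{n,\sigma},f)\ge E(\tilde\Phi_{n,\sigma},f)_2\ge c\,n^{-1-\gamma(s,v)-\varepsilon},\qquad n\in\N,
\]
with a constant $c=c(\sigma,f)>0$.
\end{corollary}

We need masks whose minimum modulus is comparable to the Euclidean norm of their coefficients. The use of quadratic phases to obtain such polynomials goes back to Hardy and Littlewood, see \cite{Li}. Here the coefficients must in addition be real with sum one, and non-negative if $v=1$.

\begin{lemma}\label{mask}
Let $1\le v\le2$. There are a constant $c>0$ and infinitely many $N$ for which a real polynomial $P(z)=\sum_{k<N}p_kz^k$ exists with $P(1)=1$,
\[
cN^{1/2-1/v}\le|P(z)|\le2\qquad\text{for }|z|=1,
\]
and with $0\le p_k\le3/N$ if $v=1$, and $|p_k|\le N^{-1/v}$ if $v>1$.
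\end{lemma}

\begin{proof}
Write $e(t):=e^{2\pi\ii t}$. For a large integer $K$, let
\[
F(\theta):=e(2K\theta|\theta|),\qquad|\theta|\le1/2 .
\]
Since $F(\pm1/2)=(-1)^K$, this function has a $1$-periodic extension with Lipschitz constant $4\pi K$. Its Fourier coefficients are real because $F(-\theta)=\overline{F(\theta)}$. Van der Corput's lemma \cite[Chapter VIII]{St} states that $|\int e^{\ii\varphi}|\le8t^{-1/2}$ on an interval on which $\varphi$ is real and smooth with $|\varphi''|\ge t$. Applied with $t=8\pi K$ on $[-1/2,0]$ and on $[0,1/2]$, it bounds all Fourier coefficients of $F$ by $4K^{-1/2}$.

Let $F_L$ be the convolution of $F$ with a Jackson kernel of degree at most $L$. This kernel is even, non-negative and has mean one, and $|F-F_L|\le CK/L$, see \cite[Chapter 7]{DL}. Take $L=AK$ with an absolute integer $A$ such that $|F-F_L|\le1/8$. The coefficients of $F_L$ are again real and bounded by $4K^{-1/2}$, and $|F_L|\le1$.

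We also use the normalized Fej\'er kernel
\begin{equation}\label{fejer}
D(\theta):=\sum_{|k|<2L}\frac{2L-|k|}{4L^2}\,e(k\theta)=\Big(\frac{\sin2L\pi\theta}{2L\sin\pi\theta}\Big)^2\le\min\Big\{1,\frac1{16L^2\theta^2}\Big\},
\end{equation}
where $|\theta|\le1/2$. Let $N:=4L$ and $\lambda:=\frac18K^{1/2}N^{-1/v}$, so that $(32A\sqrt K)^{-1}\le\lambda\le1/8$. We claim that, for large $K$,
\begin{equation}\label{min}
|D(\theta)+\lambda F_L(\theta)|\ge3\lambda/8\qquad\text{for all }|\theta|\le1/2 .
\end{equation}
If $\theta^2\le1/(12K)$, then $\operatorname{Re}F(\theta)\ge1/2$, and (\ref{min}) follows from $D\ge0$ by taking real parts. Otherwise $D(\theta)\le1/K\le\lambda/2$, and (\ref{min}) follows from $|F_L|\ge7/8$.

Define $P$ by
\[
P(e(\theta)):=e(2L\theta)\,\frac{D(\theta)+\lambda F_L(\theta)}{1+\lambda F_L(0)} .
\]
The denominator lies in $[1,9/8]$. Thus $P$ is a real polynomial of degree less than $N$ with $P(1)=1$, and $\lambda/3\le|P|\le2$ on the unit circle. This is the required estimate, since $K=N/(4A)$.

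The coefficients of $\lambda F_L$ vanish for $|k|>L$ and are at most $\frac12N^{-1/v}$ in modulus. Those of $D$ lie in $[0,2/N]$ and are at least $1/N$ for $|k|\le L$. For $v=1$, this gives $0\le p_k\le3/N$. For $v>1$ and large $N$, it gives $|p_k|\le N^{-1/v}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
If $v>2$, then $\mathcal S(s,2)\subset\mathcal S(s,v)$, and both classes have $\gamma=0$. We may therefore assume $v\le2$, and also $\varepsilon\le1$. Take $P$ from Lemma \ref{mask} with large $N$, and set
\[
M:=\lfloor(N/3)^{1/s}\rfloor\ \text{ if }v=1,\qquad M:=\lfloor N^{1/(sv)}\rfloor\ \text{ if }v>1 .
\]
In both cases $M\ge N$ and $|p_k|\le M^{-s}$. Hence $P$ is a mask of base $M$. By Lemma \ref{derham}, $\sigma_P$ belongs to $\mathcal S(s,v)$ and is non-decreasing if $v=1$. Moreover,
\[
\lim_{N\to\infty}\frac{-\ln(cN^{1/2-1/v})}{\ln M}=\Big(\frac1v-\frac12\Big)sv=\gamma .
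\]
For large $N$, condition (\ref{flat}) thus holds with $\kappa=\gamma+\varepsilon/2\le1$, and Theorem \ref{lower} applies.
\end{proof}

For $s<1/2$, the loss $n^\varepsilon$ can be avoided. Under uniform scaling, the bound (\ref{debao}) is then attained up to logarithms for every non-constant smooth function.

\begin{corollary}[First Order Saturation without a Jump]\label{heavi}
For $0<s<1/2$, there is a function $\sigma\in\mathcal S(s,1/s)$ such that each non-constant $f\in C^2[0,1]$ satisfies
\[
\frac{c}{n\ln^2n}\le E(\tilde\Phi_{n,\sigma},f)\le\frac Cn,\qquad n\ge2,
\]
with positive constants that depend on $\sigma$ and $f$.
\end{corollary}

\begin{proof}
Take $P$, $N=4L$ and $D$ from the proof of Lemma \ref{mask} with $v=2$. The constants that follow do not depend on $N$, and $|\theta|\le1/2$.

The trigonometric polynomial $|P(e(\theta))|^2$ is even, has degree less than $N$, lies between $c^2$ and $4$, and equals $1$ at $\theta=0$. Bernstein's inequality bounds its second derivative by $CL^2$. Hence
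\[
1/|P(e(\theta))|\le1+C\min\{1,L^2\theta^2\}.
\]
For $|\theta|\le1/(2L)$, we have
\[
1-D(\theta)\ge\frac1{4L}\sum_{|k|\le L}(1-\cos2\pi k\theta)\ge\frac1{4L}\sum_{|k|\le L}8k^2\theta^2\ge L^2\theta^2 .
\]
For all other $\theta$, (\ref{fejer}) gives $1-D(\theta)\ge3/4$. Therefore $1/|P(e(\theta))|\le1+C_1(1-D(\theta))$ with a constant $C_1$. Define
\[
P^*(e(\theta)):=P(e(\theta))\,e(2L\theta)\,\big[1+C_1(1-D(\theta))\big].
\]
This real polynomial has degree less than $M:=2N$. It satisfies $P^*(1)=1$ and $|P^*|\ge1$ on the unit circle. Its coefficients are bounded by $(1+2C_1)N^{-1/2}$, which is at most $M^{-s}$ for large $N$. Now apply Lemma \ref{derham}(a), Theorem \ref{lower} with $\kappa=0$, and (\ref{debao}) to $\sigma_{P^*}$.
\end{proof}

We turn to networks with independent inner weights. The piecewise polynomial activation functions in \cite{Go} have integer saturation orders, and piecewise constant ones have order one. With infinitely many constant pieces, every order greater than one occurs. The construction uses a Cantor measure that tiles an interval. To go beyond order two, we borrow from Maiorov and Pinkus \cite{MP} the device of storing several functions in distant parts of one activation function.

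\begin{theorem}[Independent Inner Weights]\label{free}
Let $\alpha>1$ and $s:=1-1/\alpha$. There is a non-decreasing sigmoid function $\sigma\in\Lip s$, locally constant outside a closed null set, with the following properties.
\begin{enumerate}
\item[(a)] If $f\in C[0,1]$ and $\omega_r(f,\delta)=O(\delta^\beta)$ with $r\ge2$ and $0<\beta\ne\alpha$, then $E(\Phi_{n,\sigma},f)=O(n^{-\min\{\alpha,\beta\}})$.
\item[(b)] If $f\in C^1[0,1]$ is not constant, then $E(\Phi_{n,\sigma},f)\ge c\,n^{-\alpha}$ for all $n$, with $c=c(\sigma,f)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal D:=\{j\in\N:\lfloor js\rfloor>\lfloor(j-1)s\rfloor\}$. Let $\mu$ be the distribution of $\sum_{j\in\mathcal D}\epsilon_j2^{-j}$, where the $\epsilon_j$ are independent and uniform on $\{0,1\}$. Its support $Z_0\subset[0,1]$ is covered by $2^{\lfloor js\rfloor}$ dyadic intervals of length $2^{-j}$, all of the same $\mu$-measure. Each of them contains at most $2^{ls+1}$ of the covering intervals of length $2^{-j-l}$. Thus $Z_0$ is a null set, and $\mu(I)\le C|I|^s$ for all intervals $I$. Moreover, for $0<\delta\le|I|\le1$,
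\begin{equation}\label{cover}
Z_0\cap I\text{ is covered by at most }C(|I|/\delta)^s\text{ intervals of length }\delta .
\end{equation}

Let $(i_m)_{m\ge1}$ be a sequence in which each non-negative integer occurs infinitely often. Define
\[
\psi_i(x):=\int_{-\infty}^xt^i\,d\mu(t),\qquad\sigma(x):=c_1\sum_{m=1}^\infty2^{-m}\psi_{i_m}(x-4^m),
\]
where $c_1>0$ makes the limit at $+\infty$ equal to $1$. Then $\sigma$ is a non-decreasing sigmoid function in $\Lip s$. It is locally constant outside $Z:=\bigcup_m(4^m+Z_0)$.

To prove (b), we show that for each interval $I$ of length $\ell>0$ and each $N\in\N$, the set $Z\cap I$ is covered by $CN^s$ intervals of length $\delta:=\ell/N$. All but at most one of the copies $4^m+Z_0$ that meet $I$ satisfy $4^m\le\ell$. There are three cases.
\begin{itemize}
\item If $\ell\le1$, at most one copy occurs, and (\ref{cover}) applies.
\item If $\delta\le1<\ell$, at most $1+\log_4\ell$ copies occur. Each needs at most $C\delta^{-s}=CN^s\ell^{-s}$ intervals.
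\item If $\delta>1$, the copies with $4^m\le\delta$ lie in $[0,2\delta]$. At most $2+\log_4N$ further copies occur, and each needs one interval.
\end{itemize}
Now divide an interval on which $|f'|\ge c_0>0$ into $N$ equal parts. By the covering estimate, each neuron is non-constant on at most $CN^s$ parts, whatever its weights. Choose $N:=\lfloor(Cn)^\alpha\rfloor+1$, so that $CnN^s<N$. Then each $g\in\Phi_{n,\sigma}$ is constant on some part. This gives $\|f-g\|\ge c/N$ and proves (b).

For (a), note that on $[0,1]$ each function $\psi_i(bx+c)$ equals a constant plus a multiple of $\sigma(bx+c+4^m)$, if $m$ is large and $i_m=i$. Constants cost one neuron in total. It therefore suffices to count terms of the form $a\psi_i(bx+c)$.

For $J\ge0$, let $\nu_J$ be the distribution of $\sum_{j\le J,\,j\notin\mathcal D}\epsilon_j2^{-j}$. It has $2^{J-\lfloor Js\rfloor}\le2^{1+J/\alpha}$ atoms. The measure $\mu*\nu_J$ gives mass $2^{-J}$ to each dyadic subinterval of $[0,1]$ of length $2^{-J}$. Its distribution function thus differs from $x$ by at most $2^{-J}$ on $[0,1]$. For a polynomial $Q$ of degree less than $r$, let
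\[
G(x):=\int_{-\infty}^xQ'\,d(\mu*\nu_J)=\sum_t\nu_J(\{t\})\int_{-\infty}^{x-t}Q'(y+t)\,d\mu(y).
\]
This is a linear combination of at most $C2^{J/\alpha}$ functions $\psi_i(x-t)$ with $i\le r-2$. Integration by parts gives
\[
\|Q-Q(0)-G\|\le2^{-J}(\|Q'\|+\|Q''\|)\le C2^{-J}\|Q\| .
\]
We add a multiple of $\psi_0$ to $G$ so that $G=Q(1)-Q(0)$ on $[1,\infty)$. This at most doubles the error, and $G=0$ still holds on $(-\infty,0]$.

Rescaled functions of this kind can be added without accumulation of errors. Hence a continuous piecewise polynomial $S$ of degree less than $r$ on $2^j$ equal subintervals of $[0,1]$ is approximated, up to an additive constant,
\begin{equation}\label{cost}
\text{with error }C2^{-J}\|S\|\text{ by }C2^{j+J/\alpha}\text{ terms.}
\end{equation}

Let $S_j$ be the piecewise polynomial of this type that interpolates $f$ at $r$ equidistant points of each subinterval, including the endpoints. By Whitney's theorem \cite[Chapter 6]{DL}, $\|f-S_j\|\le C\omega_r(f,2^{-j})\le C2^{-j\beta}$. Set $S_{-1}:=0$, and fix $\vartheta$ strictly between $\alpha$ and $\beta$. For $L\in\N$ and $0\le j\le L$, apply (\ref{cost}) to $S_j-S_{j-1}$ with $J=\lceil\vartheta(L-j)\rceil$. The error and the number of terms of the resulting approximation of $f$ are bounded by
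\[
C\sum_{j=0}^L2^{-j\beta-\vartheta(L-j)}\qquad\text{and}\qquad C\sum_{j=0}^L2^{j+\vartheta(L-j)/\alpha},
\]
respectively. If $\beta<\vartheta<\alpha$, these bounds are $O(2^{-L\beta})$ and $O(2^L)$. If $\alpha<\vartheta<\beta$, they are $O(2^{-L\vartheta})$ and $O(2^{L\vartheta/\alpha})$. In both cases (a) follows.
\end{proof}

For $r=2$, the proof uses only $\psi_0$. If $1<\alpha<2$, the plain Cantor function $\psi_0$ therefore already yields the exact order $n^{-\alpha}$ for all non-constant $f\in C^2[0,1]$.

\section{Conclusions}

For uniform scaling, Theorem \ref{direct} and Corollary \ref{sharp} determine the supremum of the orders that hold for all sigmoid functions of a class and all $f\in C^\infty[0,1]$:
\begin{center}
\begin{tabular}{ll}
class of sigmoid functions, $0<s<1$ & critical order\\ \hline
monotone, in $\Lip s$ & $1+s/2$\\
in $\Lip s$, bounded variation outside a compact interval & $\max\{1,\,s+1/2\}$\\
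$\mathcal S(s,v)$, $1\le v\le1/s$ & $1+s\max\{0,\,1-v/2\}$
\end{tabular}
\end{center}
In this setting, the order one of (\ref{debao}) improves on $\mathcal S(s,v)$ if and only if $v<2$. Removing the jump of the Heaviside function is not enough. Even for monotone functions and $s$ close to one, the guaranteed order stays below $3/2$, whereas the cut function gives order two.

For independent inner weights, the critical order for monotone sigmoid functions in $\Lip s$ lies between $1+s/2$ and $\min\{2,1/(1-s)\}$. This follows from Theorems \ref{direct} and \ref{free} and from the saturation of the cut function \cite{Go}. In particular, continuity and monotonicity alone guarantee no order greater than one. The filter of Lemma \ref{filter} depends on the common width of the neurons, and we do not know whether Corollary \ref{sharp} remains true for $\Phi_{n,\sigma}$. The case $s=1$ and the endpoint $\varepsilon=0$ in Corollary \ref{sharp} also remain open.

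\end{document}
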